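# FUZZY REGRESSION DISCONTINUITY DESIGNS WITH DEFIERS: IDENTIFICATION AND OPTIMAL RATES UNDER INDEPENDENT ERRORS OF UNKNOWN FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chib, Greenberg, and Simoni [*Econometric Theory*, 2023, 39, 481–533] model the fuzzy regression discontinuity (RD) design as a mixture of regressions for compliers, never-takers, and always-takers, and fit it to the entire sample. We show that the additive structure of this model can take the place of monotonicity. We add defiers, let the type shares vary, and leave the error distributions unspecified, retaining the assumption that each type's error is independent of the forcing variable. Suppose that types observed together have nowhere parallel regression functions, and that the distribution of the data jumps at the threshold in each treatment state. Then the type shares and the average effects for compliers and defiers at the threshold are identified, even if the first stage is zero. With $\delta$-smooth functions, $\nu\ge2$ moments, and a rank condition at the threshold, a minimum distance estimator converges at the rate $\max\{n^{-\delta/(2\delta+1)},n^{-(\nu-1)/(\nu+2)}\}$. When the shares are constant and all four types are present, this is the exact local minimax rate. In that case, for $\delta\ge1$, no estimator confined to the usual shrinking window can improve on $n^{-(\delta-1)/(2\delta+1)}$. The results rest on identification and stability theorems for general finite mixtures of regressions.

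## 1. INTRODUCTION

The causal interpretation of the fuzzy regression discontinuity (RD) design with heterogeneous effects usually rests on monotonicity: crossing the threshold must not push anyone out of treatment (Imbens and Angrist, 1994; Hahn, Todd, and Van der Klaauw, 2001). When there are defiers, the ratio of the jump in the outcome to the jump in the treatment can be negative although the average effects for compliers and defiers are both positive. Tests based on the distributions at the threshold, such as that of Arai et al. (2022), cannot detect every violation.

Chib, Greenberg, and Simoni (2023), henceforth CGS, take a different route, building on Frangakis and Rubin (2002) and Chib and Jacobi (2016). They give each latent type its own regression function and additive error, and they use all the data rather than a window around the threshold. Their theory assumes student-*t* errors, constant type shares, and no defiers. Their identification argument, however, uses only the ratio of jumps, and the rate they state is the usual one up to a logarithm. This leaves open what the mixture model and the distant observations add to the local analysis.

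We show that they can replace monotonicity, without any parametric restriction. Cross-classify the data by treatment and side of the threshold. With defiers, each of the four cells contains two types. As the forcing variable changes, the two outcome distributions in a cell slide relative to one another, and this movement separates them. Never-takers and always-takers are the components that continue across the threshold. What remains belongs to compliers and defiers.

There are three main results.

1. **Identification.** A finite mixture of regressions with errors independent of the covariate is identified if its regression functions are nowhere parallel. No condition is placed on the error distributions (Theorem 2.1). In the RD design, this identifies the complier and defier effects, provided that the distribution of the data jumps in each treatment state (Theorem 3.1).

2. **Estimation.** Let the shares and regression functions be $\delta$-smooth, let the errors have $\nu\ge2$ moments, and let a rank condition hold at the threshold. Then the effects can be estimated at the rate
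$$r_n\triangleq\max\left\{n^{-\delta/(2\delta+1)},\;n^{-(\nu-1)/(\nu+2)}\right\} \tag{1.1}$$
(Theorem 3.2). The errors need not be symmetric or have densities.

3. **Optimality.** With constant shares and four types, $r_n$ is the exact local minimax rate, and observations far from the threshold are needed to attain the usual rate (Theorem 3.3).

The first term in (1.1) is the rate available under monotonicity. It dominates exactly when $\nu\ge(4\delta+1)/(\delta+1)$, and so whenever there are four moments. For $\delta=2$ and three moments, the entire sample gives $n^{-2/5}$, while the customary window of width $n^{-1/5}$ gives at best $n^{-1/5}$.

The closest earlier work is Kitamura and Laage (2018). The idea that independent errors and nonparallel regression functions identify a nonparametric mixture is theirs, and they also treat shares that depend on the covariate. They work with limits of ratios of moment generating or characteristic functions, under conditions on those limits, and obtain a polynomial rate for an estimator based on one of them. Our identification argument needs no such conditions, and its linearized version leads to optimal rates.

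Other work on mixtures of regressions assumes linear regression functions (Hunter and Young, 2012; Ma et al., 2021), Gaussian errors (Huang, Li, and Wang, 2013), or symmetric errors (Butucea, Ngueyep Tzoumpe, and Vandekerkhove, 2017), or studies consistency (Aragam and Yang, 2023). When only the shares vary, identification is generally partial (Henry, Kitamura, and Salanié, 2014). We know of no earlier optimal rate with both nonparametric regression functions and error distributions of unrestricted shape.

Defiers have been accommodated by redefining the target population (de Chaisemartin, 2017) and by imposing monotonicity locally in the outcome (Dahl, Huber, and Mellace, 2023). Caetano, Caetano, and Escanciano (2026) use covariates to identify weighted averages of conditional effects in fuzzy designs. Our restriction is of a different kind, and it is substantive: within a type, the forcing variable shifts the outcome distribution without changing its shape.

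Section 2 studies a single cell, and Section 3 the fuzzy design. Section 4 gives an example, and Section 5 gives extensions, including posterior consistency. Section 6 concludes. Proofs are in Appendix A.

## 2. MIXTURES OF REGRESSIONS

Let $y$ be an outcome, $z$ a covariate, and $D$ the indicator of a cell.

**Assumption 1** (Mixture). There are distributions $F_k$ on $\mathbb R$ and measurable functions $q_k>0$ and $g_k$ such that
$$\Pr(D=1,\ y\in\cdot\mid z)=\sum_{k=1}^Kq_k(z)\,F_k(\cdot-g_k(z)). \tag{2.1}$$

We call the $K$ measures on the right the *components* at $z$.

**Assumption 2** (Nowhere parallel). For $k\ne l$ and every constant $c$, $\Pr(g_k(z)-g_l(z)=c)=0$.

The curves may cross, and the $F_k$ may be equal, discrete, or heavy-tailed.

### 2.1. Identification

In the first theorem, $z$ may take values in any measurable space.

**THEOREM 2.1.** *Let Assumptions 1 and 2 hold. Suppose that (2.1) also equals $\sum_{l=1}^{K'}q_l'(z)F_l'(\cdot-g_l'(z))$ almost surely, for some distributions $F_l'$ and measurable functions $q_l'\ge0$ and $g_l'$. Then $K'\ge K$. If $K'=K$, then for almost every $z$ the two lists of components agree up to order.*

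The competing representation need not satisfy Assumption 2. When the errors have mean zero, the mass and mean of a component give $q_k(z)$ and $g_k(z)$.

### 2.2. Sample Data and Parameter Space

From now on, $z$ is scalar, Assumptions 1 and 2 refer to $z\in[0,1]$, and the point of interest is $z=0$. We observe $n$ independent copies of $(y,D,z)$ and ignore any with $z\notin[0,1]$. Fix $\delta>0$, $\nu\ge2$, and $B>1$. The Hölder norm of order $\delta$ is the maximum of the supremum norms of the derivatives up to order $m=\lceil\delta\rceil-1$ and the $(\delta-m)$-Hölder constant of the $m$th derivative.

**Assumption 3** (Smoothness and moments). On $[0,1]$, $z$ has a density between $1/B$ and $B$. The parameter $\theta=(q_k,g_k,F_k)_{k\le K}$ lies in the set $\Theta_K$ defined by the following conditions: $q_k$ and $g_k$ have Hölder norm at most $B$, $q_k\ge1/B$, $\int e\,dF_k(e)=0$, and $\int|e|^\nu dF_k(e)\le B$.

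With uniform convergence of functions and weak convergence of distributions, $\Theta_K$ is compact. Let $\psi_k$ be the characteristic function of $F_k$.

**Assumption 4** (Rank). The $2K$ functions of $t\in\mathbb R$ given by $e^{\mathrm itg_k(0)}\psi_k(t)$ and $\mathrm it\,e^{\mathrm itg_k(0)}\psi_k(t)$ are linearly independent over $\mathbb R$.

This is the first-order condition for recovering the shares and means at $z=0$ when the $F_k$ are known. In the case relevant to RD designs it excludes little.

**PROPOSITION 2.1.** *Assumption 4 always holds for $K=1$. For $K=2$ and any given $F_1,F_2$, it fails for at most one value of $g_1(0)-g_2(0)$. If $F_1$ and $F_2$ are symmetric, it fails only when $F_1=F_2$ and $g_1(0)=g_2(0)$.*

For student-*t* errors it is therefore implied by the condition in Theorem 4.1 of CGS that the types in a cell have different means at the threshold.

### 2.3. Estimator

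We match the conditional characteristic function and a few truncated conditional moments. Let $\zeta$ be a smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$. For an integer $J\ge1$ and a level $T\ge1$, define
$$p_J(y)\triangleq\frac{y^J}{J!}\,\zeta(y/T),\qquad p_j\triangleq p_J^{(J-j)}\quad(j<J).$$
Thus $p_j(y)=y^j/j!$ for $|y|\le T$ and $0\le j\le J$. The conditional means of $De^{\mathrm ity}$ and $Dp_j(y)$ are
$$\Phi_\theta(t,z)\triangleq\sum_kq_k(z)e^{\mathrm itg_k(z)}\psi_k(t),\qquad M_{j,\theta}(z)\triangleq\sum_kq_k(z)\int p_j(g_k(z)+e)\,dF_k(e).$$
With $\phi$ the standard normal density, let $\|f\|_\phi^2\triangleq\int|f(t)|^2\phi(t)dt$ and
$$\|\Phi\|^2\triangleq\|\Phi(\cdot,0)\|_\phi^2+\int_0^1\|\Phi(\cdot,z)\|_\phi^2dz,\qquad\|M\|_-^2\triangleq\int_0^1\Big(\int_0^vM(z)dz\Big)^2dv.$$
The first norm uses the entire range of $z$ but gives extra weight to the threshold, in the spirit of the soft window of CGS. The distance between two parameters is
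$$d_T(\theta',\theta)\triangleq\|\Phi_{\theta'}-\Phi_\theta\|+\sum_{j=0}^J\|M_{j,\theta'}-M_{j,\theta}\|_-.$$

The estimator is computed as follows, with $T=n^{1/(\nu+2J-2)}$.

- Divide $[0,1]$ into $\lceil n^{1/(2\delta+1)}\rceil$ equal bins. In each bin, regress $De^{\mathrm ity}$ and $Dp_j(y)$ on a polynomial in $z$ of degree $\lceil\delta\rceil-1$. Call the fitted functions $\hat\Phi$ and $\hat M_j$.
- Form the criterion $\hat d(\theta)\triangleq\|\hat\Phi-\Phi_\theta\|+\sum_{j=0}^J\|\hat M_j-M_{j,\theta}\|_-$.
- Let $\hat K$ be the smallest $K'\ge1$ with $\min_{\Theta_{K'}}\hat d\le1/\log n$, and let $\hat K=1$ if there is none.
- Let $\hat\theta$ be a measurable minimizer of $\hat d$ over $\Theta_{\hat K}$.

### 2.4. Large Sample Analysis

*2.4.1. Stability and Rate of Convergence.* Fix $\theta^0\in\Theta_K$ and a neighborhood $\mathcal U$ of it. We treat three cases, each with a set $\mathcal V$ over which the results are uniform.

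- **(a)** $J\ge K!$, and $\mathcal V=\{\theta^0\}$.
- **(b)** $K\le2$, $J=2$, and $\theta^0$ has constant shares. Here $\mathcal V$ consists of the members of $\mathcal U$ with constant shares.
- **(c)** $J=1$, and the shares of $\theta^0$ are linearly independent on $[0,b]$ for every $b\in(0,1]$. Here $\mathcal V=\mathcal U$.

**THEOREM 2.2.** *Let $\theta^0\in\Theta_K$ satisfy Assumptions 2 and 4, let $J\le\nu$, and let one of (a)–(c) hold. There are a neighborhood $\mathcal U$ and constants $\kappa,C>0$ with the following property. If $T\ge2B$, $\theta\in\mathcal V$, $\theta'\in\Theta_{K'}$ with $K'\le K$, and $d_T(\theta',\theta)\le\kappa$, then $K'=K$ and, after relabeling,*
$$\max_k\big\{|q_k'(0)-q_k(0)|+|g_k'(0)-g_k(0)|\big\}\le C\big\{d_T(\theta',\theta)+T^{1-\nu}\big\}. \tag{2.2}$$

Apart from the truncation term, the bound is linear in the distance. Separating the components is therefore a well-posed problem, however smooth the errors are.

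**THEOREM 2.3.** *Under Assumptions 1 and 3 and the conditions of Theorem 2.2, uniformly over $\theta\in\mathcal V$, $\Pr(\hat K=K)\to1$ and, after relabeling,*
$$\max_k\big\{|\hat q_k(0)-q_k(0)|+|\hat g_k(0)-g_k(0)|\big\}=O_P\big(n^{-\delta/(2\delta+1)}+n^{-(\nu-1)/(\nu+2J-2)}\big).$$

If $\nu\ge2J$, the second term is negligible. For any number of components, the rate is then the usual one for a regression in which membership is observed.

*2.4.2. Main Idea of the Proofs.* Two representations of the same mixture give a linear relation among functions of the form $v(z)e^{\mathrm itg(z)}$. At most high frequencies, such functions are nearly orthogonal when their phases $g$ are nowhere parallel. The data may carry no information at those frequencies. But the Gram determinant does not involve the error distributions, and it is analytic in $t$. It is therefore nonzero at almost every frequency, including the low ones. This gives Theorem 2.1.

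The same argument shows that the derivative of $\theta\mapsto\Phi_\theta$ is injective, apart from a constant factor in each share and a constant shift in each curve. Perturbations of the curves are functions of $z$, while perturbations of the errors are functions of $t$, so their interaction is a compact operator. A standard argument of the Peetre–Tartar type then turns injectivity into a lower bound. The remaining constants are determined near $t=0$, where the Gram matrix can be singular. This is where moments are needed.

## 3. FUZZY RD DESIGN WITH DEFIERS

### 3.1. Assumptions

Let the forcing variable $z$ have a positive density on $[-1,1]$, and normalize the threshold to $\tau=0$. The treatment is $x$, and the observed outcome is $y=y_x$.

**Assumption 5** (Types). The unobserved type $s$ is $\mathsf c$, $\mathsf d$, $\mathsf n$, or $\mathsf a$, for complier, defier, never-taker, and always-taker. The corresponding treatments are $I[z\ge\tau]$, $I[z<\tau]$, $0$, and $1$. The shares $q_s(z)=\Pr(s\mid z)$ are continuous and positive, except that $q_{\mathsf d}$ may be identically zero. For each $sj\in\{\mathsf c0,\mathsf c1,\mathsf d0,\mathsf d1,\mathsf n0,\mathsf a1\}$, conditionally on type $s$,
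$$y_j=g_{sj}(z)+\varepsilon_{sj},$$
where $g_{sj}$ is continuous and $\varepsilon_{sj}\sim F_{sj}$ has mean zero and is independent of $z$.

The model of CGS without covariates is the case with $q_{\mathsf d}=0$, constant shares, and student-*t* errors. The objects of interest are the shares at $\tau$ and the effects
$$\mathrm{CATE}\triangleq g_{\mathsf c1}(\tau)-g_{\mathsf c0}(\tau),\qquad\mathrm{DATE}\triangleq g_{\mathsf d1}(\tau)-g_{\mathsf d0}(\tau),$$
the second when defiers exist. These are determined by the six measures $\lambda_{sj}\triangleq q_s(\tau)F_{sj}(\cdot-g_{sj}(\tau))$. Each cell of Table 1 has the form (2.1), with $D=I[x=j]$ and covariate $|z|$.

**Table 1.** Types in Each Cell.

| | $x=0$ | $x=1$ |
|---|---|---|
| $z<\tau$ | $\mathsf c,\mathsf n$ | $\mathsf d,\mathsf a$ |
| $z\ge\tau$ | $\mathsf d,\mathsf n$ | $\mathsf c,\mathsf a$ |

**Assumption 6.** In each cell, the types that are present satisfy Assumption 2.

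**Assumption 7** (Discontinuity). $\lambda_{\mathsf cj}\ne\lambda_{\mathsf dj}$ for $j=0,1$.

The jump of $\Pr(x=j,\,y\in\cdot\mid z)$ at $\tau$ is $\pm(\lambda_{\mathsf cj}-\lambda_{\mathsf dj})$, so Assumption 7 concerns observables. It holds whenever the first stage $q_{\mathsf c}(\tau)-q_{\mathsf d}(\tau)$ is nonzero, and it can hold when the first stage is zero.

### 3.2. Identification of the CATE and DATE

**THEOREM 3.1.** *Let a model satisfy Assumptions 5–7. Let a second model satisfy Assumption 5 and generate the same distribution of $(y,x,z)$. If the second model satisfies Assumption 6, or has no more types than the first, then the two have the same measures $\lambda_{sj}$. In particular, under Assumptions 5–7, the presence of defiers, the shares at $\tau$, the CATE, and the DATE are identified.*

### 3.3. Large Sample Analysis

Let $\mathcal P$ be the set of models satisfying Assumption 5, with a given list of types, for which the bounds in Assumption 3 hold on $[-1,1]$. The density of $z$ is held fixed, and $\mathcal P$ has the topology of Section 2.2. Let $\mathcal P_{\rm const}$ be the subset with constant shares.

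Apply the estimator of Section 2.3 to each cell, with $J=2$. For each treatment state, find the two estimated components at $\tau$, one from each side, whose Fourier transforms are closest in $\|\cdot\|_\phi$. Assign them to never-takers if $x=0$ and to always-takers if $x=1$. Label the other components by Table 1, and read the shares and effects from their masses and means. Declare defiers present if all four cells have two components. If the numbers of components are incompatible with Assumption 5, report zeros.

**THEOREM 3.2.** *Let $P^0\in\mathcal P$ satisfy Assumptions 6 and 7, and Assumption 4 in each cell. Under $P^0$, the presence or absence of defiers is correctly declared with probability tending to one. The estimation errors of the shares at $\tau$, the CATE, and (when defined) the DATE are $O_P(r_n)$. If $P^0\in\mathcal P_{\rm const}$, these statements hold uniformly over a neighborhood of $P^0$ in $\mathcal P_{\rm const}$.*

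**THEOREM 3.3.** *Let $P^0\in\mathcal P_{\rm const}$ have all four types, with Hölder norms and $\nu$th moments strictly below $B$. Let $\mathcal U$ be any neighborhood of $P^0$ in $\mathcal P_{\rm const}$. There is a $c>0$ such that, for all large $n$:*

*(i) Every estimator $\hat\vartheta$ satisfies*
$$\sup_{P\in\mathcal U}P\big(|\hat\vartheta-\mathrm{CATE}|\ge c\,r_n\big)\ge c.$$

*(ii) If $\delta\ge1$ and $\hat\vartheta$ uses only the observations with $|z-\tau|\le h_n$, for a nonrandom $h_n\in(0,1]$, then the same bound holds with $\min\{1,(nh_n^3)^{-1/2}\}$ in place of $r_n$.*

*Both statements also hold for the DATE.*

Thus $r_n$ is the local minimax rate at every model covered by both theorems. Its second term has a simple source. Far in the tails, a bounded shift is barely visible, so it is hard to tell which type produced an extreme outcome. Without defiers this does not matter, because never-takers and always-takers are each observed alone in one cell.

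For the usual window $h_n\asymp n^{-1/(2\delta+1)}$, the bound in (ii) is $n^{-(\delta-1)/(2\delta+1)}$. At $\delta=1$, no estimator restricted to that window is uniformly consistent.

## 4. EXAMPLE

Let $z$ be uniform, $q_{\mathsf c}=0.4$, and $q_{\mathsf d}=q_{\mathsf n}=q_{\mathsf a}=0.2$. Let
$$g_{\mathsf c0}=z,\quad g_{\mathsf c1}=1+z,\quad g_{\mathsf d0}=-z,\quad g_{\mathsf d1}=3-z,\quad g_{\mathsf n0}=-2,\quad g_{\mathsf a1}=5.$$
All errors are $t_5$, except that $F_{\mathsf c1}$ is an equal mixture of $t_5$ distributions centered at $\pm2$. The CATE is $1$ and the DATE is $3$, but the ratio of jumps is $(0.4-0.6)/0.2=-1$.

Both measures $\lambda_{\mathsf cj}-\lambda_{\mathsf dj}$ are nonnegative. The one-sided distributions at $\tau$ are therefore exactly those of a design with no defiers and a complier effect of $-1$. Nothing at the threshold reveals the problem.

Assumptions 5–7 hold, and Assumption 4 follows from Proposition 2.1. With $\nu=4$ and $B$ large enough, Theorem 3.2 recovers both effects at the rate $n^{-\delta/(2\delta+1)}$. It still applies if we set $q_{\mathsf c}=q_{\mathsf d}=0.3$ and $g_{\mathsf d0}=1-z$, which removes the first stage.

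## 5. EXTENSIONS

Identification and compactness also justify a Bayesian analysis with defiers and nonparametric errors. The rank condition is not needed here.

**COROLLARY 5.1.** *Let $P^0\in\mathcal P$ have four types and satisfy Assumptions 6 and 7. For any prior on $\mathcal P$ that has $P^0$ in its Kullback–Leibler support, the posterior distribution of the CATE, the DATE, and the shares at $\tau$ is almost surely consistent.*

Theorem 2.1 applies to a vector $(z,w)$ that includes control variables. Type-specific covariate effects, as in CGS, can therefore separate types whose curves in $z$ are parallel. Its proof is also unchanged if each $F_k$ and $F_l'$ is a finite mixture with weights depending on $z$, which allows some heteroskedasticity.

Arbitrary scale functions cannot be allowed. For functions $u_1<u_2<u_3<u_4$ of $z$, the identity
$$I_{[u_1,u_3]}+I_{[u_2,u_4]}=I_{[u_1,u_4]}+I_{[u_2,u_3]}$$
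writes one density, up to normalization, as two different location-scale mixtures of uniforms. Nor can Assumption 2 simply be dropped. With constant shares and parallel curves, probability mass can be exchanged between components without changing (2.1).

## 6. CONCLUSIONS

With additive errors independent of the forcing variable and nowhere parallel curves, data away from the threshold separate the latent types of a fuzzy RD design. Under the discontinuity, smoothness, and rank conditions above, and with four moments, the effects for compliers and defiers can be estimated at the usual RD rate. Monotonicity, a nonzero first stage, and a parametric error distribution are not required.

Several questions remain. The estimator uses $\delta$, $\nu$, and $B$, and we have not studied its computation. Its constants are not uniform as the curves become parallel or a share tends to zero. We have not constructed confidence intervals, and for the posterior distribution we have proved consistency but not a rate.

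## A. APPENDIX: PROOFS

### A.1. Notation

The constants $c,C>0$ may change between occurrences. They may depend on $\theta^0$, $B$, $\delta$, $\nu$, $K$, and $J$, but not on $n$ or $T$. Superscripts $0$ and primes refer to $\theta^0$ and $\theta'$. A set is *discrete* if it has no finite accumulation point. Lemmas A.1–A.3 are stated and proved in Section A.4.

### A.2. Proofs for Section 2

*A.2.1. Proof of Theorem 2.1.* Consider all $K+K'$ regression functions. The distribution of each pairwise difference has at most countably many atoms. Partition the covariate space according to which atom, if any, each difference equals, and according to the integer parts of the functions. This partition is countable. On a piece $E$ of positive probability, the functions are bounded, and each difference is either constant or has an atomless distribution.

Group together the functions that differ by a constant on $E$, and choose a representative $g_G$ for each group $G$. Subtracting the Fourier transforms of the two representations gives, for almost every $z\in E$ and all $t$,
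$$\sum_Ge^{\mathrm itg_G(z)}v_G(t,z)=0.$$
The $G$th term is the transform of the unprimed components in $G$ minus that of the primed ones. For each $t$, $v_G(t,\cdot)$ lies in the span of the shares in $G$, which are bounded by one.

By Lemma A.1, $v_G(t,\cdot)=0$ almost everywhere for each $t$ outside a discrete set. Taking a countable dense set of such $t$ and using continuity, we get $v_G(\cdot,z)\equiv0$ for almost every $z\in E$. Hence, within each group, the primed and unprimed components have the same sum.

By Assumption 2, the $K$ unprimed components belong to different groups. They are nonzero, so each of those groups contains a primed component, and $K'\ge K$. If $K'=K$, each contains exactly one, which equals the unprimed component. ∎

*A.2.2. Proof of Proposition 2.1.* Characteristic functions are nonzero near $t=0$, which settles $K=1$. For $K=2$, put $\gamma=g_1(0)-g_2(0)$. Failure means that
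$$(u_1+\mathrm itv_1)e^{\mathrm it\gamma}\psi_1(t)=(u_2+\mathrm itv_2)\psi_2(t)\quad\text{for all }t,$$
with neither linear factor identically zero. Then $R(t)=e^{\mathrm it\gamma}\psi_1(t)/\psi_2(t)$ is a ratio of linear functions near zero. Two different values $\gamma,\gamma'$ would make $e^{\mathrm it(\gamma-\gamma')}$ rational, which is impossible.

Under symmetry, $R(t)/R(-t)=e^{2\mathrm it\gamma}$, so $\gamma=0$ and $R$ is even. An even ratio of linear functions is constant, and $R(0)=1$. The two linear factors are thus equal, and $\psi_1=\psi_2$. ∎

*A.2.3. Proof of Theorem 2.2.* Write $e_k(t,z)=q_k(z)e^{\mathrm itg_k(z)}$.

**Step 1: An interval and a set of frequencies.** By Assumption 4 and continuity, there is a $b\in(0,1]$ such that
$$\int_S\Big|\sum_ke_k^0(t,z)\psi_k^0(t)(u_k+\mathrm itv_k)\Big|^2\phi(t)dt\ge c(|u|^2+|v|^2) \tag{A.1}$$
for all $z\in[0,b]$ and $u,v\in\mathbb R^K$, with $S=\mathbb R$.

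By Lemma A.1, the functions $e_k^0(t,\cdot)$ are linearly independent on $[0,b]$ for $t$ outside a discrete set. Replace $S$ by a compact set that avoids this discrete set, with $\int_{S^c}(1+t^2)\phi(t)dt$ so small that (A.1) remains true with a smaller $c$. By compactness of $S$,
$$\int_0^b\Big|\sum_ke_k^0(t,z)\xi_k\Big|^2dz\ge c|\xi|^2\qquad(t\in S,\ \xi\in\mathbb C^K). \tag{A.2}$$

**Step 2: Localization.** Call $\theta'$ *$\eta$-close* if, for every $k$, $\|\psi_k'-\psi_k^0\|_\phi\le\eta$ and $|q_k'-q_k^0|+|g_k'-g_k^0|\le\eta$ on $[0,b]$. We claim that, for each $\eta>0$, there is a $\kappa>0$ such that $K'\le K$ and $\|\Phi_{\theta'}-\Phi_{\theta^0}\|\le2\kappa$ imply that $K'=K$ and that a relabeling of $\theta'$ is $\eta$-close.

By compactness, it suffices to treat $\Phi_{\theta'}=\Phi_{\theta^0}$ and to show that a relabeling of $\theta'$ then agrees with $\theta^0$ on $[0,b]$. Theorem 2.1 gives $K'=K$ and agreement of the components, up to order, for almost every $z$. For each permutation, the set of $z\in[0,b]$ at which it matches the components is closed. These finitely many sets therefore cover $[0,b]$. They are disjoint, because (A.1) makes the components of $\theta^0$ distinct. By connectedness, one of them is all of $[0,b]$. Equal components have equal masses, means, and centered distributions, which proves the claim.

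Choose $\mathcal U$ so that Lemma A.2 applies and every $\theta\in\mathcal U$ is $\eta$-close with $\|\Phi_\theta-\Phi_{\theta^0}\|\le\kappa$. Then both parameters in the theorem are $\eta$-close. We fix $\eta$ in Step 4.

**Step 3: The linearized map.** Let $\mathbb X$ be the real Hilbert space of triples $(\alpha,\beta,\chi)$, where $\alpha,\beta\in L_2([0,b];\mathbb R^K)$ have mean zero and $\chi\in L_2(S,\phi;\mathbb C^K)$. Define a bounded map from $\mathbb X$ into $L_2(S\times[0,b],\phi\,dt\,dz)$ by
$$\mathcal L(\alpha,\beta,\chi)=\underbrace{\sum_ke_k^0(t,z)\psi_k^0(t)\{\alpha_k(z)+\mathrm it\beta_k(z)\}}_{\mathcal L_1(\alpha,\beta)}+\underbrace{\sum_ke_k^0(t,z)\chi_k(t)}_{\mathcal L_2\chi}.$$

This map is injective. Suppose that $\mathcal L(\alpha,\beta,\chi)=0$, and apply Lemma A.1 with $V_k=\operatorname{span}\{q_k^0,\,q_k^0\alpha_k,\,q_k^0\beta_k\}$. For almost every $t\in S$ and each $k$,
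$$\psi_k^0(t)\{\alpha_k(z)+\mathrm it\beta_k(z)\}+\chi_k(t)=0\quad\text{for almost every }z.$$
Averaging over $z$ gives $\chi_k=0$. By (A.1), $\psi_k^0$ is nonzero on a subset of $S$ of positive measure. Hence $\alpha_k+\mathrm it\beta_k=0$ for some $t\ne0$, and $\alpha_k=\beta_k=0$.

We next show that
$$\|\mathcal L\omega\|_2\ge c\|\omega\|_{\mathbb X}\qquad(\omega\in\mathbb X). \tag{A.3}$$
Otherwise there are unit vectors $\omega_m=(\alpha^m,\beta^m,\chi^m)$ with $\mathcal L\omega_m\to0$. A subsequence converges weakly, and its limit is zero by injectivity. The operator $\mathcal L_1^*\mathcal L_2$ is an integral operator with a bounded kernel between finite measure spaces, and is therefore compact. Consequently $\langle\mathcal L_1(\alpha^m,\beta^m),\mathcal L_2\chi^m\rangle\to0$, and
$$\|\mathcal L_1(\alpha^m,\beta^m)\|_2^2+\|\mathcal L_2\chi^m\|_2^2\to0.$$
By (A.1) and (A.2), this sum is bounded away from zero. The contradiction proves (A.3).

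**Step 4: Shapes.** On $[0,b]$, write
$$\log(q_k'/q_k)=\bar\alpha_k+\alpha_k(z),\qquad g_k'-g_k=\bar\beta_k+\beta_k(z),$$
where $\bar\alpha_k,\bar\beta_k$ are constants and $\alpha_k,\beta_k$ have mean zero. All four are bounded by $C\eta$. Put $\chi_k=e^{\bar\alpha_k+\mathrm it\bar\beta_k}\psi_k'-\psi_k$. Then
$$\Phi_{\theta'}-\Phi_\theta=\sum_ke_k\big\{(e^{\alpha_k+\mathrm it\beta_k}-1)\psi_k+e^{\alpha_k+\mathrm it\beta_k}\chi_k\big\}.$$

The characteristic functions in $\Theta_K$ are uniformly Lipschitz, so $\sup_S|\psi_k-\psi_k^0|\to0$ as $\eta\to0$. At every point of $S\times[0,b]$, therefore,
$$\big|\Phi_{\theta'}-\Phi_\theta-\mathcal L(\alpha,\beta,\chi)\big|\le\rho(\eta)\{|\alpha(z)|+|\beta(z)|+|\chi(t)|\}, \tag{A.4}$$
where $\rho(\eta)\to0$ as $\eta\to0$, uniformly in the two parameters.

Abbreviate $d=d_T(\theta',\theta)$. For small $\eta$, (A.3) and (A.4) give
$$\|(\alpha,\beta,\chi)\|_{\mathbb X}\le Cd. \tag{A.5}$$
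Now use (A.4) and (A.1) at $z=0$. For small $\eta$,
$$|\alpha(0)|+|\beta(0)|\le C\big\{\|(\Phi_{\theta'}-\Phi_\theta)(\cdot,0)\|_\phi+\|\chi\|_2\big\}\le Cd. \tag{A.6}$$

**Step 5: Levels.** It remains to bound $\bar\alpha$ and $\bar\beta$. Let $\tilde F_k=e^{\bar\alpha_k}F_k'(\cdot-\bar\beta_k)$, a measure with bounded mass and $\nu$th moment. The $k$th component of $\theta'$ is $q_ke^{\alpha_k}\tilde F_k(\cdot-g_k-\beta_k)$.

Since $J\le\nu$, the function $u\mapsto\int p_j(u+e)d\tilde F_k(e)$ is bounded and Lipschitz on bounded sets, uniformly in $T$. Hence, on $[0,b]$,
$$M_{j,\theta'}-M_{j,\theta}=\sum_kq_k\int p_j(g_k+e)\,d(\tilde F_k-F_k)(e)+O(|\alpha|+|\beta|).$$
The derivative $p_j^{(j+1)}=p_{-1}$ is bounded and vanishes on $[-T,T]$. Since $|g_k|\le B\le T/2$, Taylor's formula gives
$$p_j(g_k+e)=\sum_{l=0}^jp_l(e)\frac{g_k^{j-l}}{(j-l)!}+O\big(I[|e|\ge T/2]\big).$$
Put $a_{kl}=\int p_l\,d(\tilde F_k-F_k)$. In the notation of Lemma A.2,
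$$M_{j,\theta'}-M_{j,\theta}=(\mathcal A_\theta a)_j+O(|\alpha|+|\beta|+T^{-\nu})\quad\text{on }[0,b].$$
The norm in that lemma is bounded both by $\|\cdot\|_-$ and by the $L_2[0,b]$ norm. The lemma and (A.5) thus give $|a_{k0}|+|a_{k1}|\le C(d+T^{-\nu})$.

Finally, $F_k$ and $F_k'$ have mass one and mean zero. The moment bound then gives
$$a_{k0}=e^{\bar\alpha_k}-1+O(T^{-\nu}),\qquad a_{k1}=e^{\bar\alpha_k}\bar\beta_k+O(T^{1-\nu}).$$
Hence $|\bar\alpha|+|\bar\beta|\le C(d+T^{1-\nu})$. With (A.6), this proves (2.2). ∎

*A.2.4. Proof of Theorem 2.3.* For the chosen $T$, we have $T^{1-\nu}=n^{-(\nu-1)/(\nu+2J-2)}$. This equals $n^{-1/2}T^{J-\nu/2}$, so Lemma A.3 gives
$$\hat d(\theta)=O_P\big(n^{-\delta/(2\delta+1)}+T^{1-\nu}\big).$$
With probability tending to one, $\hat d(\theta)\le1/\log n$. Then $\hat K\le K$ and $d_T(\hat\theta,\theta)\le2/\log n\le\kappa$, so $\hat K=K$ by Theorem 2.2. On this event $\hat d(\hat\theta)\le\hat d(\theta)$, and hence $d_T(\hat\theta,\theta)\le2\hat d(\theta)$. Apply (2.2). ∎

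### A.3. Proofs for Sections 3 and 5

*A.3.1. Proof of Theorem 3.1.* Apply Theorem 2.1 in each cell, in both directions if the second model satisfies Assumption 6. The two models have the same number of components, and the same components up to order, at almost every $z$. Let $z\to\tau$ through such points, along a sequence with a fixed ordering. The lists at $\tau$ then agree by continuity.

For $x=0$, the list on the left is $\{\lambda_{\mathsf c0},\lambda_{\mathsf n0}\}$. On the right it is $\{\lambda_{\mathsf d0},\lambda_{\mathsf n0}\}$, with $\lambda_{\mathsf d0}$ omitted if there are no defiers. By Assumption 7, these lists have exactly one element in common, counting multiplicity. It must be the never-taker measure in both models. Removing it leaves the complier and defier measures. The case $x=1$ is the same. ∎

*A.3.2. Proof of Theorem 3.2.* Each cell has $K\le2$, so Theorem 2.3 applies with $J=2$ and gives the rate $r_n$. We use case (a) at $P^0$ and case (b) for the uniform statement.

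It remains to check the labels. At $P^0$, the components within a cell are distinct by Assumption 4. Together with Assumption 7, this shows that the never-taker pair is the only pair at distance zero when $x=0$. The same holds for the always-taker pair when $x=1$. Take $\eta$ in Section A.2.3 small relative to the distances of the other pairs. By Step 2 there, the estimates are $\eta$-close with probability tending to one, uniformly over the relevant set. The closest estimated pairs are then the correct ones. ∎

*A.3.3. Proof of Theorem 3.3.* We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two sampling distributions have Kullback–Leibler divergence at most $A$, and their targets differ by $2u$, then any estimator has error at least $u$ with probability at least $e^{-A}/4$ under one of them. Constants in this proof may depend on $\mathcal U$.

**The smoothness term.** Replace $F_{\mathsf c1}^0$ by its convolution with $\mathcal N(0,\sigma^2)$, for a small fixed $\sigma$. Obtain a second model by adding $\epsilon h^\delta\zeta(z/h)$ to $g_{\mathsf c1}$, where $h=n^{-1/(2\delta+1)}$. For small fixed $\epsilon$, both models lie in $\mathcal U$.

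Revealing the types and the non-Gaussian parts of the errors can only increase the divergence. It is therefore at most $Cnh^{2\delta+1}=C$. The CATEs differ by $\epsilon h^\delta$. For the DATE, perturb $\mathsf d1$ instead.

**An exchange between types.** Let $f$ be a smooth odd function supported in $[-2,2]$ with $\int ef(e)de=1$, and put $f_T(e)=f(e/T)/T$. For $T\ge B$, let $U_T$ be the uniform distribution on $[-3T,3T]$, and let $\mu=c_1T^{-\nu}$. In the first model, replace the three untreated error distributions by
$$G_s=(1-\mu)F_{s0}^0+\mu U_T,\qquad s\in\{\mathsf c,\mathsf d,\mathsf n\}.$$
In the second model, give $y_0-g_{s0}^0(z)$ the distribution
$$G_s'(de)=G_s(de)\pm\frac{\epsilon\mu}{q_s}f_T\big(e+g_{s0}^0(\tau)\big)\,de,$$
with the plus sign for $\mathsf c$ and $\mathsf d$ and the minus sign for $\mathsf n$.

If $0<\epsilon\le c_2\triangleq1/(6B\|f\|_\infty)$, the added term is dominated by $\mu U_T$ and has mass zero. Thus $G_s'$ is a distribution. Its mean is $\pm\epsilon\mu T/q_s$, which we move into the regression function. The distributions before recentering, the regression functions, and the $\nu$th moments all differ from those of $P^0$ by $O(c_1)$, the first in total variation. For small $c_1$, both models therefore lie in $\mathcal U$, for every $T\ge B$. Their CATEs, and their DATEs, differ by at least $c\epsilon T^{1-\nu}$.

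The treated cells are the same in the two models. Put $u_s(z)=g_{s0}^0(z)-g_{s0}^0(\tau)$. In an untreated cell, the conditional measures differ by the density
$$\epsilon\mu\big\{f_T(y-u_s(z))-f_T(y-u_{\mathsf n}(z))\big\},$$
where $s=\mathsf c$ on the left and $s=\mathsf d$ on the right. This is bounded by $C\epsilon\mu T^{-2}|z|^{\delta\wedge1}$. It is supported on a set of length at most $8T$, on which the first model's measure is at least $\mu/(6BT)$ times Lebesgue measure. The conditional chi-square divergence is thus at most $C\epsilon^2\mu T^{-2}|z|^{2(\delta\wedge1)}$. It follows that the Kullback–Leibler divergence of the observations with $|z|\le h$ is at most
$$Cn\epsilon^2T^{-\nu-2}h^{1+2(\delta\wedge1)}. \tag{A.7}$$

For (i), take $h=1$, $\epsilon=c_2$, and $T=n^{1/(\nu+2)}$. Then (A.7) is bounded, and the effects differ by at least $cn^{-(\nu-1)/(\nu+2)}$. With the smoothness term, this gives $r_n$. For (ii), take $h=h_n$, $T=B$, and $\epsilon=c_2\min\{1,(nh_n^3)^{-1/2}\}$. ∎

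*A.3.4. Proof of Corollary 5.1.* Fix $\epsilon>0$. The models whose targets differ from the true ones by at least $\epsilon$ form a compact subset of $\mathcal P$. Their distributions of $(y,x,z)$ form a weakly compact set. By Theorem 3.1, this set excludes the true distribution.

Schwartz's (1965) theorem states that, if the true distribution is in the Kullback–Leibler support of the prior, the posterior probability of each of its weak neighborhoods tends to one almost surely (see Ghosal and van der Vaart, 2017, Chapter 6). Apply it to the complement of this compact set. ∎

### A.4. Technical Lemmas

**LEMMA A.1** (Separation). *Let $\pi$ be a finite measure. Let $g_1,\dots,g_K$ be bounded real measurable functions with $\pi(g_k-g_l=c)=0$ for all $k\ne l$ and all $c$. Let $V_1,\dots,V_K$ be finite-dimensional subspaces of $L_2(\pi;\mathbb C)$. For every real $t$ outside a discrete set, the relation $\sum_kv_ke^{\mathrm itg_k}=0$ with $v_k\in V_k$ implies that every $v_k=0$.*

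*Proof.* Take an orthonormal basis $(v_{ka})_a$ of each $V_k$, and define
$$\Gamma(t)_{ka,lb}=\int v_{ka}\,\overline{v_{lb}}\,e^{\mathrm it(g_k-g_l)}d\pi.$$
The entries are entire functions of $t$, and the diagonal blocks are identity matrices. Every other entry is the Fourier transform of a finite complex measure without atoms.

Wiener's theorem (Katznelson, 2004, Chapter VI) states that $(2R)^{-1}\int_{-R}^R|\hat m(t)|^2dt\to\sum_u|m(\{u\})|^2$ as $R\to\infty$, for any finite complex measure $m$ on $\mathbb R$. Hence the average of $\|\Gamma(t)-I\|^2$ over $[-R,R]$ tends to zero. The entire function $\det\Gamma$ is therefore not identically zero, and its zeros are discrete. For real $t$, $\Gamma(t)$ is the Gram matrix of the functions $v_{ka}e^{\mathrm itg_k}$. ∎

**LEMMA A.2** (Moments). *Let $\theta^0\in\Theta_K$ satisfy Assumption 2, and let $b\in(0,1]$. For $a=(a_{kl})\in\mathbb R^{K\times(J+1)}$, put*
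$$(\mathcal A_\theta a)_j(z)=\sum_kq_k(z)\sum_{l=0}^ja_{kl}\frac{g_k(z)^{j-l}}{(j-l)!},\qquad\|M\|_{-,b}^2=\int_0^b\Big(\int_0^vM(z)dz\Big)^2dv.$$
*In each of the cases (a)–(c), if $\mathcal U$ is small enough, then for all $\theta\in\mathcal V$ and all $a$,*
$$\sum_k(|a_{k0}|+|a_{k1}|)\le C\sum_{j=0}^J\|(\mathcal A_\theta a)_j\|_{-,b}.$$

*Proof.* In case (a), finite dimensionality reduces the claim to showing that $\mathcal A_{\theta^0}a=0$ on $[0,b]$ implies $a_{k0}=a_{k1}=0$. Put $a_k(u)=\sum_la_{kl}u^l$. Then $(\mathcal A_{\theta^0}a)_j$ is the coefficient of $u^j$ in $\sum_kq_k^0e^{ug_k^0}a_k(u)$.

By Lemma A.1, the functions $q_k^0e^{ug_k^0}$ are linearly independent on $[0,b]$ for some imaginary $u$. There are thus points $z_1,\dots,z_K\in[0,b]$ for which the matrix $E(u)=(q_k^0(z_m)e^{ug_k^0(z_m)})_{m,k}$ has a determinant that is not identically zero. This determinant is a linear combination of at most $K!$ exponentials. Because Vandermonde matrices are invertible, it vanishes at zero to order at most $K!-1$. Since $E(u)a(u)=O(u^{J+1})$, Cramer's rule gives $a(u)=O(u^{J+2-K!})=O(u^2)$, as required.

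In case (b), $\mathcal A_\theta a$ is a linear function of the $2K+1$ numbers $(a_{k0},a_{k1})_{k\le K}$ and $\sum_kq_ka_{k2}$. Its coefficients depend continuously on $\theta$. By case (a), it is injective in these numbers at $\theta^0$. It is therefore uniformly bounded below nearby.

In case (c), linear independence of the shares gives first $a_{k0}=0$ and then $a_{k1}=0$. So $\mathcal A_{\theta^0}$ is injective, and continuity again gives a uniform bound. ∎

**LEMMA A.3** (Sampling error). *Under Assumptions 1 and 3, with $J\le\nu$, uniformly in $\theta$ and $T\ge1$,*
$$\hat d(\theta)=O_P\big(n^{-\delta/(2\delta+1)}+n^{-1/2}T^{J-\nu/2}\big).$$

*Proof.* Let $h\asymp n^{-1/(2\delta+1)}$ be the bin width. By Bernstein's inequality and a union bound, the following holds with probability tending to one: every bin has between $cnh$ and $Cnh$ observations, and the Gram matrices of the rescaled monomials, divided by $nh$, have eigenvalues in $[c,C]$. Condition on such a design.

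The fit of a response $Y$ is $\sum_iW_i(z)Y_i$. The weights reproduce polynomials of degree $\lceil\delta\rceil-1$, vanish unless $z$ and $z_i$ share a bin, and satisfy $|W_i(z)|\le C/(nh)$. The pointwise bias is thus at most $Ch^\delta$ times the Hölder norm of the conditional mean.

The Hölder norm of $\Phi_\theta(t,\cdot)$ is at most $C(1+|t|)^{\lceil\delta\rceil}$, and its response is bounded. Hence
$$\mathbf E\|\hat\Phi-\Phi_\theta\|^2\le C\{h^{2\delta}+(nh)^{-1}\}.$$

Since $J\le\nu$, the Hölder norm of $M_{j,\theta}$ is bounded uniformly in $T$. Also, $|p_j(y)|\le C\min\{|y|,T\}^j$, so $Dp_j(y)$ has conditional variance at most $C(1+T^{2J-\nu})$. Because $\int_0^1|W_i(z)|dz\le C/n$, the variance of $\int_0^v\hat M_j(z)dz$ is at most $C(1+T^{2J-\nu})/n$ for every $v$. Therefore
$$\mathbf E\|\hat M_j-M_{j,\theta}\|_-^2\le C\{h^{2\delta}+(1+T^{2J-\nu})/n\}.$$
Markov's inequality completes the proof. ∎
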